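\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newcommand{\GO}{{\cal O}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\br}{\underline{\mathrm{R}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Checking the Characteristic Polynomial:\\
Algebraic Lower Bounds beyond Two Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A candidate for the characteristic polynomial of a dense $n\times n$ matrix $A$
can be compared with $\tr A$ and $\tr A^2$ in quadratic time. We ask whether any
other check is cheaper than a matrix product. For randomized computation trees
over $\C$ with equality tests, the answer is no: below a constant fraction of the
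border rank of matrix multiplication, generic matrices with two given
characteristic polynomials are indistinguishable as soon as these two traces
agree. For instance, testing nilpotency takes $\Omega(n^\omega)$ operations.
This follows from a lower bound for the equations of a similarity class.
In the same model, we then show that computing the characteristic polynomial
takes $\Omega(dn^{\omega-1})$ operations even if the minimal polynomial is given,
when its degree satisfies $4\le d\le n-3$. Quadratic time is enough for every
other $d$. Lastly, an algorithm that never errs needs $\Omega(\rho^\omega)$
operations on a generic matrix of any class in which all quadratic polynomials of
the matrix have rank at least $\rho$, for $\rho$ large enough.
\end{abstract}

\section{Introduction}

Fast programs for the characteristic polynomial often guess their result and then
test it. Algorithm \texttt{CIA} of Dumas, Pernet and Wan \cite{DPW} is an
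example. It assembles a candidate from the factors of a Monte-Carlo minimal
polynomial, and discards it if its degree or its trace is wrong. Some errors
survive these tests, so its authors call it Quasi-Las-Vegas. What else could be
tested at that point, for less than the price of a new computation?

That price is well understood. The characteristic polynomial can be computed in
the time of matrix multiplication, deterministically \cite{NP} and even without
divisions \cite{Vil}. Conversely, the determinant is as hard as a matrix product
\cite{BS}, and so are several other problems of linear algebra \cite{BKL}. But
checking can be much easier than computing. Freivalds \cite{Fre} checks a matrix
product in quadratic time, although a deterministic check over the reals has the
exponent $\omega$ of the product itself \cite{Chen}. The characteristic polynomial
also has essentially quadratic checks, provided that a prover supplies a change of
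basis or answers a challenge \cite{KNS,DK}.

Without a prover, a randomized check needs only one cheap polynomial that vanishes
on the correct instances. A lower bound must therefore hold for all the
polynomials of an ideal, whatever their degree. Lickteig \cite{Lic} and
B\"urgisser \cite{Bur} obtain such bounds for hypersurfaces, by means of
approximative complexity. The closest result to ours is due to Andrews \cite{And},
who builds on \cite{AF}: a nonzero polynomial vanishing on all matrices of rank
less than $r$ is as hard as an $r\times r$ matrix product. The matrices with a
given characteristic polynomial are not covered by these results. They have
codimension $n$, their ideal does contain cheap polynomials, and they are not
stable under the independent row and column operations used in \cite{AF,And}.

We prove here a lower bound for the equations of a similarity class. It applies to
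every equation that does not follow from the values of $\tr A$ and $\tr A^2$, and
it is read on the Frobenius normal form (theorem \ref{thm:main}). It contains the
bound of Andrews, up to a constant factor.

Three applications follow. Checking any fixed characteristic polynomial is as hard
as multiplying matrices (theorem \ref{thm:check}). Finding the multiplicities of
the factors of a known minimal polynomial, the task studied in \cite{DPW,DPS}, is
as hard too when only three eigenvalues are missing (theorem \ref{thm:mult}).
Finally, a small minimal polynomial does not suffice to make a Las Vegas algorithm
fast (theorem \ref{thm:lv}). All these bounds count field operations on dense
complex matrices, with equality tests as the only branching. They are not bounds
on bit complexity, and they are relative to the cost of matrix multiplication,
which is still unknown.

\section{The trace approach}

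\subsection{Similarity classes and costs}

Let $B\in\C^{n\times n}$ have characteristic polynomial $\chi_B$, and let
$d_1\ge d_2\ge\cdots$ be the degrees of its nontrivial invariant factors. We use
two parameters:
\[
d=d_1,\qquad \rho=\sum_i\max(d_i-2,0).
\]
The first is the degree of the minimal polynomial. The second is the least rank of
$g(B)$ for a polynomial $g$ of degree two: the kernel of $g(B)$ has dimension at
most $\min(d_i,2)$ on the $i$-th companion block, and one $g$ reaches all these
values since the invariant factors divide each other. Note that $d\le\rho+2$.
A companion matrix has $d=n$ and $\rho=n-2$.

We write $C_B$ for the set of matrices similar to $B$. It is contained in
\[
Q_B=\{A:\ q_1(A)=q_2(A)=0\},\qquad q_i(A)=\tr A^i-\tr B^i .
\]
Both sets are irreducible. For $n\ge2$, $Q_B$ is a normal quadric in an affine
hyperplane, and its ideal is $(q_1,q_2)$. ``Almost every'' means outside a proper
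Zariski closed subset.

For a polynomial $F$, let $L(F)$ be the least number of multiplications in a
division-free program for $F$, linear combinations being free. A \emph{tree} is a
finite computation tree using complex constants, the four operations and tests for
zero \cite{BCS}. Each divisor is tested first, and a leaf may return
\texttt{FAIL}. The \emph{cost} is the largest number of operations on a path. A
\emph{randomized algorithm} of cost $s$ is a probability distribution on finitely
many trees of cost at most $s$.

The border rank of a trilinear form is the least $r$ for which it is a limit of
sums of $r$ products of linear forms. Having border rank at most $r$ is a Zariski
closed condition. We write $\br(a,b,c)$ for the border rank of $\tr(XYZ)$, with
$X,Y,Z$ of sizes $a\times b$, $b\times c$, $c\times a$. Recall from \cite{BCS}
that $\br(a,b,c)\ge ab$, that $\br(n,n,n)\ge n^\omega$, and that multiplying one
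dimension by an integer $t$ multiplies $\br$ by at most $t$.

\subsection{What two traces give}

The trace test of \cite{DPW} extends at once to the next coefficient.

\begin{algorithm}[htbp]
\caption{\texttt{TwoTraces}}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $A$ of order $n$, and $f=x^n+f_1x^{n-1}+f_2x^{n-2}+\cdots$
\ENSURE whether $f-\chi_A$ has degree less than $n-2$
\STATE $t_1=\sum_i a_{ii}$
\STATE $t_2=\sum_{i,j}a_{ij}a_{ji}$
\STATE return ($f_1=-t_1$ and $2f_2=t_1^2-t_2$)
\end{algorithmic}
\end{algorithm}

The same two numbers sometimes determine the whole polynomial.

\begin{lem}\label{lem:easy}
Given $A$ and its minimal polynomial $\mu$, of degree $d\le3$ or $d\ge n-2$, one
can compute $\chi_A$ in $\GO(n^2)$ operations.
\end{lem}
\begin{proof}
The sequence $(\tr A^j)_j$ starts with $n,t_1,t_2$ and satisfies the recurrence
given by $\mu$. If $d\le 3$, this gives all its terms, and Newton's identities
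give $\chi_A$. If $d\ge n-2$, the monic polynomial $\chi_A/\mu$ has degree at most
two, and is read on the three leading coefficients of $\chi_A$.
\end{proof}

For example, the matrices $\mathrm{diag}(0,1,3,4,0,3,3)$ and
$\mathrm{diag}(0,1,3,4,1,1,4)$ have $d=4=n-3$. They share their minimal
polynomial, and both have $t_1=14$ and $t_2=44$, but their characteristic
polynomials differ. We will see that after a generic change of basis, large pairs
of this kind are expensive to separate.

\section{Toward a lower bound}

Suppose that a cheap polynomial vanishes on $C_B$. The plan is to degenerate it
into a polynomial $h$ invariant under triangular similarities. Its third
derivative then contains a matrix product, unless a large block of its gradient
has small rank modulo $I$ and $A$. In the latter case $h$ is constant along large
subsets of $Q_B$. These subsets meet $C_B$, so that $h$ vanishes on $Q_B$.

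Degeneration under a triangular group is also the starting point of \cite{AF}, and
it is applied to the matrix multiplication tensor in \cite{LM}. The constancy of
$h$ adapts the classical proof that the fibres of a Gauss map are linear
\cite{GH}.

\subsection{Third derivatives}

We write $D^jF$ for the $j$-th derivative of $F$ at a given point, viewed as a
symmetric $j$-linear form. Our first lemma is a standard use of Leibniz's rule.

\begin{lem}\label{lem:third}
Let a division-free program use $s$ multiplications, and fix a point. There is a
space $\mathcal B$ of bilinear forms, spanned by $2s$ forms of rank at most one,
with the following property. Let $\mathcal T$ be spanned by the forms
$\beta(E_i,E_j)\ell(E_k)$, where $\beta\in\mathcal B$, $\ell$ is linear and
$(i,j,k)$ is a cyclic shift of $(1,2,3)$. Then every polynomial $F$ computed by
the program has $D^2F\in\mathcal B$ and $D^3F\in\mathcal T$. The elements of
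$\mathcal T$ have rank at most $6s$.
\end{lem}
\begin{proof}
For each product $uv$ of the program, put $Du\otimes Dv$ and $Dv\otimes Du$ in
$\mathcal B$. The two inclusions follow by induction from
\begin{align*}
D^2(uv)&=uD^2v+vD^2u+Du\otimes Dv+Dv\otimes Du,\\
D^3(uv)&=uD^3v+vD^3u+\textstyle\sum_{\mathrm{cyclic}}(D^2u\otimes Dv+D^2v\otimes Du).
\end{align*}
In an element of $\mathcal T$, each of the three shifts contributes at most $2s$
terms of rank one.
\end{proof}

We now fix positive integers $p$ and $m$, and put
$R_{p,m}=\br(\lceil p/4\rceil,p,\lceil m/4\rceil)$.

\begin{lem}\label{lem:half}
Let $\xi$ and $\eta$ range over the $p\times p$ and $p\times m$ matrices, and
$\zeta$ over a space $\mathcal S$ of $m\times p$ matrices of dimension at least
$mp/2$. Then $\tr(\xi\eta\zeta)$ has border rank at least $R_{p,m}$.
\end{lem}
\begin{proof}
Consider the spaces of the same dimension as $\mathcal S$ that give no larger a
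border rank. They form a closed subset of a Grassmannian, stable under
$GL_m\times GL_p$. By Borel's theorem, a connected solvable group acting on a
nonempty projective variety has a fixed point \cite[Theorem 10.4]{Bor}. So one of
these spaces is stable under the triangular matrices of both factors. It is then
spanned by the matrix units of a Young diagram. If this diagram missed the cell
$(\lceil m/4\rceil,\lceil p/4\rceil)$, it would be covered by fewer than $m/4$
rows and fewer than $p/4$ columns, and would have fewer than $mp/2$ cells. Hence
it contains a $\lceil m/4\rceil\times\lceil p/4\rceil$ rectangle.
\end{proof}

\subsection{The gradient of an invariant polynomial}\label{sec:grad}

We split $n\times n$ matrices into $4\times4$ blocks, of orders $p,p,k,p$, where
$k=n-3p\ge2m$. A pair $(N,P)$ of matrices of sizes $m\times k$ and $k\times m$ is
\emph{admissible} if both have rank $m$ and $NP=0$. The admissible pairs form one
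orbit of $GL_k$, hence an irreducible variety.

\begin{lem}\label{lem:scalar}
Let $X$ be $k\times k$. If $NXP$ is singular for every admissible pair, then
$\rank(X-aI)\le2m-2$ for some $a\in\C$.
\end{lem}
\begin{proof}
Let $\delta_i$ be the degrees of the nontrivial invariant factors of $X$. Suppose
that $\sum\lfloor\delta_i/2\rfloor\ge m$. Taking every other vector in a Frobenius
basis gives a $P$ such that $[P\,|\,XP]$ has rank $2m$. There is then an $N$ with
$NP=0$ and $NXP=I$, which is excluded. So a root $a$ of the smallest of these
factors gives
$\rank(X-aI)=\sum(\delta_i-1)\le2\sum\lfloor\delta_i/2\rfloor\le2m-2$.
\end{proof}

Given an admissible pair, and $\xi,\eta,\zeta$ of sizes $p\times p$, $p\times m$,
$m\times p$, we define three strictly upper triangular matrices with one nonzero
block each:
\[
(\hat\xi)_{12}=\xi,\qquad(\hat\eta)_{23}=\eta N,\qquad(\hat\zeta)_{34}=P\zeta .
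\]
For a polynomial $h$ and a matrix $A$, we consider the trilinear form
\[
T_{N,P}(\xi,\eta,\zeta)=D^3h\bigl([\hat\xi,A],[\hat\eta,A],[\hat\zeta,A]\bigr),
\]
the derivative being taken at $A$. The gradient $Y$ of $h$ at $A$ is defined by
$Dh(E)=\tr(YE)$. Let $U$ be the group of unit upper triangular matrices.

\begin{lem}\label{lem:grad}
Let $h$ be invariant under conjugation by $U$. Suppose that $A_{41}$ is
invertible, and that $NA_{33}P$ is invertible for some admissible pair. If every
$T_{N,P}$ has border rank less than $R_{p,m}$, then there are $a,b\in\C$ with
\[
\rank(Y_{33}-aI-bA_{33})\le2m-2 .
\]
\end{lem}
\begin{proof}
Write $u\cdot X=[u,X]$. For $u$ strictly upper triangular, $Dh(u\cdot A)=0$ at
every $A$. Differentiating this identity twice, we get
\begin{gather*}
D^2h(u\cdot A,E)=-Dh(u\cdot E),\\
D^3h(u\cdot A,E,E')=-D^2h(E,u\cdot E')-D^2h(E',u\cdot E).
\end{gather*}
Therefore
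\[
T_{N,P}=Dh\bigl(\hat\eta\cdot\hat\xi\cdot\hat\zeta\cdot A
+\hat\zeta\cdot\hat\xi\cdot\hat\eta\cdot A\bigr).
\]
Since $NP=0$, the only nonzero product of two of our three matrices is
$\hat\xi\hat\eta$. In particular $\hat\zeta$ commutes with the other two, and the
argument of $Dh$ is
\[
\hat\zeta\cdot\bigl(\hat\xi\hat\eta A+A\hat\xi\hat\eta
-2\hat\xi A\hat\eta-2\hat\eta A\hat\xi\bigr)
=\hat\zeta A\hat\xi\hat\eta-\hat\xi\hat\eta A\hat\zeta .
\]
It follows that
\[
T_{N,P}=\tr\bigl(\xi\eta\,S(\zeta)\bigr),\qquad
S(\zeta)=(NY_{33}P)\,\zeta\,A_{41}-(NA_{33}P)\,\zeta\,Y_{41}.
\]
By lemma \ref{lem:half}, the kernel of $S$ has dimension more than $mp/2$.

For almost every admissible pair, $NA_{33}P$ is invertible. The kernel is then
given by $X\zeta=\zeta X'$, where
\[
X=(NA_{33}P)^{-1}NY_{33}P,\qquad X'=Y_{41}A_{41}^{-1}.
\]
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $X$. Making $X$ triangular
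and solving for the rows of $\zeta$ in turn bounds the dimension of the kernel by
$\sum_i\dim\ker(X'-\lambda_iI)$. So some $\lambda_i$ is an eigenvalue $b$ of $X'$
of multiplicity more than $p/2$. Such a $b$ is unique, and $X'$ does not depend on
the pair. Hence $N(Y_{33}-bA_{33})P$ is singular for almost every admissible pair,
and so for all of them. Lemma \ref{lem:scalar} concludes.
\end{proof}

\subsection{Reaching a similarity class}

We will have to move a matrix into $C_B$ without changing its action on a few rows
and columns. This is a form of pole placement by output feedback \cite{Kim}, in
which the whole Frobenius form is prescribed exactly. For a space $V$ of columns,
call $2\dim V-\dim(V+AV)$ its \emph{excess}. The excess of a space $W$ of rows is
$2\dim W-\dim(W+WA)$.

\begin{lem}\label{lem:complete}
Let $V$ be a space of columns containing no right eigenvector of $A$, and $W$ a
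space of rows containing no left eigenvector of $A$. Suppose that both have
dimension at most $t$ and excess at most $e$. If $B$ has $d\ge18e$ and
$\rho\ge6t+18e$, then some $A'\in C_B$ satisfies $(A'-A)V=0$ and $W(A'-A)=0$.
\end{lem}

Appendix \ref{app} constructs $A'$ from Krylov iterates of $B$.

\subsection{The equations of a similarity class}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let
$B\in\C^{n\times n}$ have $\rho\ge528$. If a polynomial $F$ vanishes on $C_B$ but
not on all of $Q_B$, then
\[
L(F)\ \ge\ c\,\br(\rho,\rho,d).
\]
\end{thm}
\begin{proof}
Take $p=\lfloor\rho/22\rfloor$ and
$m=\min(\lceil d/72\rceil,\lfloor p/24\rfloor)$. Then $m\ge1$, $p\ge24m$ and
$k\ge19p$. Since $\rho=\GO(p)$ and $d=\GO(m)$, it is enough to show that $s=L(F)$
is at least $R_{p,m}/12$. Suppose that it is not. As
$3pm\le p^2/8\le R_{p,m}/2$, we have
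\begin{equation}\label{eq:small}
6s+3pm<R_{p,m}.
\end{equation}

\medskip\noindent\emph{Step 1: an invariant equation.}
Among the polynomials of degree at most $\deg F$, those vanishing on $Q_B$ form a
subspace stable under conjugation by $GL_n$. By complete reducibility it has a
stable complement $\mathcal H$. Write $F=F_0+\alpha q_1+\beta q_2$, with
$F_0\in\mathcal H$ and polynomials $\alpha,\beta$. Then $F_0$ is nonzero and
vanishes on $C_B$.

For $A\in Q_B$, let $\mathcal E_A=\{E:\tr E=\tr(AE)=0\}$. It contains all the
commutators $[u,A]$. For $E_1,E_2,E_3\in\mathcal E_A$, Leibniz's rule gives at $A$
\[
D^3F_0(E_1,E_2,E_3)=D^3F(E_1,E_2,E_3)
-2\sum_{\mathrm{cyclic}}\tr(E_1E_2)\,D\beta(E_3).
\]
Let $E_1,E_2,E_3$ depend linearly on $p^2$, $pm$ and $pm$ parameters. Each of the
three last terms then has rank at most $pm$. By lemma \ref{lem:third}, $h=F_0$ has
the following property.
\begin{itemize}
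\item[$(*)$] For every $A\in Q_B$ and all linear maps from $\C^{p^2}$, $\C^{pm}$,
$\C^{pm}$ to $\mathcal E_A$, the form induced by $D^3h$ at $A$ has border rank at
most $6s+3pm$.
\end{itemize}
The $h\in\mathcal H$ that vanish on $C_B$ and satisfy $(*)$ form a nonzero closed
cone, stable under $GL_n$. By Borel's theorem, $U$ fixes a line of this cone.
Being unipotent, it fixes each point of that line. From now on $h$ is such a
point, with $h\neq0$. We will prove that $h$ vanishes on $Q_B$, which is
impossible for a nonzero element of $\mathcal H$.

\medskip\noindent\emph{Step 2: a gradient of small rank.}
Put $M=A_{33}$, and let $O$ be the span of the $3p$ coordinate columns outside the
third block. Let $\Omega\subset Q_B$ be the open set where $A_{41}$ is invertible,
$M$ has distinct eigenvalues, and
\begin{equation}\label{eq:outer}
\dim(O+AO)=\dim(O^T+O^TA)=6p .
\end{equation}
It is not empty: choose the entries outside $M$ freely, and then a matrix $M$ with
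distinct eigenvalues that corrects the two traces.

Let $A\in\Omega$. A nonzero combination of $I$ and $M$ has rank at least $k-1$. By
lemma \ref{lem:scalar}, $NMP$ is then invertible for some admissible pair. By
$(*)$ and \eqref{eq:small}, lemma \ref{lem:grad} applies and gives $a,b$ such that
\[
Z=Y_{33}-aI-bM
\]
has rank at most $2m-2$. The pair $(a,b)$ is unique, since $4m-4<k-1$. Its graph
is closed in $\Omega\times\C^2$, so in characteristic zero it is a rational
function of $A$. After shrinking $\Omega$, the matrix $Z$ is a regular function of
$A$, of constant rank $r\le 2m-2$.

\medskip\noindent\emph{Step 3: $h$ is constant on large sets.}
We identify a $k\times k$ matrix $E$ with the $n\times n$ matrix whose only
nonzero block is $E$, in position $(3,3)$. For $A\in\Omega$, put
\[
\mathcal L=\{E\in\C^{k\times k}:EZ=ZE=0\},\qquad S_A=(A+\mathcal L)\cap Q_B .
\]
The space $\mathcal L$ has dimension $(k-r)^2$. It contains a copy of the
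$2\times2$ matrices, acting on a plane of $\ker Z$ that meets $\im Z$ only in $0$.
So $\tr E$ is a nonzero form on $\mathcal L$, and $\tr E^2$ has rank at least
three on its kernel. The equations of $S_A$ are $\tr E=0$ and
$2\tr(ME)+\tr E^2=0$. Thus $S_A$ is irreducible, of dimension $(k-r)^2-2$.

Now let only the block $M$ vary, inside $\Omega$. This gives a manifold with
tangent space $\mathcal M=\{E\in\C^{k\times k}:\tr E=\tr(ME)=0\}$, on which the
differential of $h$ is $E\mapsto\tr(ZE)$. By the symmetry of second derivatives,
\[
\tr\bigl(DZ(E)\,E'\bigr)=\tr\bigl(DZ(E')\,E\bigr)\qquad(E,E'\in\mathcal M).
\]
As $Z$ has constant rank, each of its derivatives has the form $ZX+X'Z$. If
$E\in\mathcal L\cap\mathcal M$, the right hand side is therefore zero for all
$E'$. So $DZ(E)$ is a combination of $I$ and $M$. Its rank is at most $2r<k-1$,
hence $DZ(E)=0$.

Consider then the map defined on $\Omega$ by
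\[
\Phi(A)=(\text{entries of $A$ outside $M$},\ Z,\ MZ,\ ZM,\ h(A)).
\]
We have shown that its differential vanishes on $\mathcal L\cap\mathcal M$. Shrink
$\Omega$ so that this differential has constant rank. The fibre of $\Phi$ through
$A$ then has dimension at least $(k-r)^2-2$. It is contained in $S_A$, so it is
Zariski dense in $S_A$. Hence $h$ is constant on $S_A$.

\medskip\noindent\emph{Step 4: these sets meet $C_B$.}
Let $V=O\oplus\im Z$, and let $W$ be the sum of $O^T$ and of the row space of $Z$.
Both have dimension $3p+r\le3p+2m$. By \eqref{eq:outer}, their excess is at most
$2r\le4(m-1)$.

The polynomial $\chi_A$ is irreducible over the function field of $Q_B$. Indeed
$Q_B$ is normal, so monic factors would have regular coefficients. We could
restrict them to the companion matrices of $\chi_B(x)+y$, $y\in\C$, which lie in
$Q_B$. But $\chi_B(x)+y$ is irreducible in $\C[x,y]$.

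Over this function field, $V$ is a proper subspace, say the kernel of a matrix
$K$. The common kernel of $K,KA,\dots,KA^{n-1}$ is a proper $A$-invariant
subspace, so it is zero. This remains true at almost every $A\in\Omega$, and then
$V$ contains no eigenvector. The same holds for $W$.

We apply lemma \ref{lem:complete} with $t=3p+2m$ and $e=4(m-1)$. Its conditions
hold, since
\[
18e=72(m-1)\le d,\qquad 6t+18e\le18p+84m\le22p\le\rho .
\]
It gives $A'\in C_B$ with $A'-A\in\mathcal L$. Then $A'\in S_A$ and
$h(A)=h(A')=0$. So $h$ vanishes almost everywhere on $Q_B$, hence everywhere.
\end{proof}

The proof uses only the border rank of $D^3F$, so it also bounds the approximative
complexity of $F$. To recover the bound of \cite{And}, let $F\ne0$ vanish on the
matrices of rank at most $r$. Choose two traces for which $F$ does not vanish on
the quadric, and take for $B$ a companion matrix of order $r$ with these traces,
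padded with zeros.

The exponent in theorem \ref{thm:main} cannot be improved in general. Let
$d=\lceil n^\kappa\rceil$ with $0<\kappa\le1$. Take $B$ diagonal, with $d-3$
simple eigenvalues, the rest of the diagonal being shared evenly between the three
roots of a cubic $g$. Then $\rho=\Theta(n)$, and the leading minor of order $d-2$
of $g(A)$ vanishes on $C_B$ but not on $Q_B$. It is obtained from two products of
format $n\times n\times(d-2)$ and one division-free determinant \cite{Vil}, hence
with $\br(n,n,d)\,n^{o(1)}$ multiplications.

\begin{cor}
Let $n\ge530$. A polynomial $F$ that is invariant under similarity is either a
polynomial in $\tr A$ and $\tr A^2$, or has $L(F)=\Omega(\br(n,n,n))$.
\end{cor}
\begin{proof}
If $L(F)<c\,\br(n-2,n-2,n)$, then $F-F(B)$ vanishes on $Q_B$ for every companion
matrix $B$. Written as a polynomial in $\tr A,\dots,\tr A^n$, $F$ thus depends
only on the first two.
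\end{proof}

\section{Over computation trees}

Fix a tree of cost $s$ and a class $C_B$. As $C_B$ is irreducible, almost all its
matrices follow the same path, which we call the \emph{generic path} of $C_B$.
Write the values computed along it as fractions, without simplifying them. All the
numerators and denominators are obtained together with at most $3s$
multiplications. Let $F_1,F_2,\dots$ be the numerators of the values tested and
found zero, and $H_1,H_2,\dots$ those of the values found nonzero. The $F_i$
vanish on $C_B$, and no $H_j$ vanishes on all of $C_B$. A matrix follows the path
if and only if
\begin{equation}\label{eq:path}
F_i(A)=0\ \text{ for all $i$},\qquad H_j(A)\ne0\ \text{ for all $j$}.
\end{equation}
The denominators are products of the $H_j$.

\subsection{Monte-Carlo: checking a candidate}

\begin{lem}\label{lem:same}
Let $B$ and $B'$ have $\rho\ge528$ and $Q_B=Q_{B'}$. If
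$3s<c\,\br(\rho,\rho,d)$ for both matrices, then $C_B$ and $C_{B'}$ have the same
generic path in every tree of cost at most $s$.
\end{lem}
\begin{proof}
By theorem \ref{thm:main}, each polynomial in \eqref{eq:path} vanishes on $C_B$ if
and only if it vanishes on $Q_B$, and so if and only if it vanishes on $C_{B'}$.
\end{proof}

\begin{thm}\label{thm:check}
There is an absolute constant $c'>0$ such that the following holds for $n\ge530$.
Let $f$ and $g$ be monic of degree $n$, with $\deg(f-g)<n-2$. Take a randomized
decision algorithm of cost less than $c'\,\br(n,n,n)$. It accepts with one and the
same probability almost every matrix similar to the companion matrix of $f$, and
almost every matrix similar to that of $g$.

In particular, for every fixed $f$, deciding whether $\chi_A=f$ with error
probability less than $1/2$ costs $\Omega(n^\omega)$ operations.
\end{thm}
\begin{proof}
Both companion matrices have $d=n$ and $\rho=n-2$, and they have the same two
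traces. Apply lemma \ref{lem:same} to each of the finitely many trees. For the
last statement take $g=f+1$.
\end{proof}

Thus, on generic matrices of these classes, no cheap test detects an error that
algorithm \ref{alg:two} misses. The case $f=x^n$ is the test of nilpotency. The
theorem also shows that the test $f(A)v=0$, for one random vector $v$, costs
$\Omega(n^\omega)$ operations however it is evaluated.

\subsection{Monte-Carlo: known minimal polynomial}

We now suppose that the minimal polynomial is given and is guaranteed to be
correct. Only the multiplicities of its roots are unknown.

\begin{thm}\label{thm:mult}
Let $n$ be large enough and $4\le d\le n-3$. Suppose that a randomized algorithm
computes $\chi_A$ from $A$ and its minimal polynomial, with error probability less
than $1/2$, whenever the latter has degree $d$. Then its cost is
\[
\Omega\bigl(\br(n,n,d)\bigr),\quad\text{hence}\quad\Omega(dn^{\omega-1}).
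\]
This holds even if the inputs are restricted to diagonalizable integer matrices
with one fixed set of integer eigenvalues.
\end{thm}
\begin{proof}
Let $\Lambda$ be diagonal of order $n-3$, with $d$ distinct integer eigenvalues
including $0,1,3,4$, each of multiplicity at most $\lceil(n-3)/d\rceil\le n/4$.
Put
\[
B=\Lambda\oplus\mathrm{diag}(0,3,3),\qquad B'=\Lambda\oplus\mathrm{diag}(1,1,4).
\]
These matrices have the same minimal polynomial and the same two traces, but
different coefficients of $x^{n-3}$. For a diagonal matrix, $n-\rho$ is the sum of
the two largest multiplicities, so both have $\rho\ge n/2-3$.

In each tree, replace the minimal polynomial by constants, and append a test
comparing the computed coefficient of $x^{n-3}$ with that of $\chi_B$. If the cost
is below a small enough multiple of $\br(n,n,d)$, lemma \ref{lem:same} applies.
The test then succeeds with the same probability on almost every matrix of $C_B$
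and of $C_{B'}$. Integer matrices are dense in both classes, because
$SL_n(\mathbb Z)$ is Zariski dense in $SL_n$. This probability is therefore both
more and less than $1/2$. Lastly,
$\br(n,n,d)\ge\br(n,n,n)/\lceil n/d\rceil$.
\end{proof}

With lemma \ref{lem:easy}, this gives a sharp threshold. Two missing eigenvalues
are found in quadratic time, whereas finding three has exponent $\omega$.

Note also that a single tree with integer constants which is correct over
$\mathbb F_q$ for infinitely many primes $q$ is correct on integer matrices.
Indeed, modulo every large prime, a fixed input keeps its minimal polynomial and
follows the same path. Theorem \ref{thm:mult} therefore applies to such trees.

\subsection{Las Vegas: small minimal polynomial}

For small $d$, a class does have cheap equations, namely the entries of $\mu(A)v$,
where $\mu$ is its minimal polynomial. We now show that these do not help an
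algorithm that is never allowed to be wrong. The equations of its path may define
a singular set, so we perturb them. Related perturbations are used in
\cite{Lic,Bur} for hypersurfaces, and in \cite{Chen} for the graph of a bilinear
map.

\begin{lem}\label{lem:perturb}
Let $X$ be an irreducible component of the common zero set of some polynomials
computed together with $\sigma$ multiplications. Let $\varphi$ be any polynomial
vanishing on $X$. At every smooth point of $X$, the restriction of $D^3\varphi$ to
the tangent space has border rank at most $6\sigma$.
\end{lem}
\begin{proof}
By continuity it is enough to treat a dense set of points. Let $\nu$ be the
codimension of $X$; we may assume $\nu\ge1$. Let $F$ be a vector of $\nu$ generic
linear combinations of the polynomials. Then $X$ is still a component of
$\{F=0\}$. Near a smooth point of $X$ lying on no other component, there are
linear coordinates $(x,y)$, $y\in\C^\nu$, in which $\{F=0\}$ is a graph
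$y=\gamma(x)$.

Each point $(x,\gamma(x))$ is isolated in its fibre of the map
$\Psi(x,y)=(x,F(x,y))$. So $\Psi$ is open there, and is dominant. It is thus an
unramified covering over the complement of a hypersurface $\Delta=0$. Choose
$u\in\C^\nu$ such that
\[
\Delta(x,\varepsilon u)=\varepsilon^j\bigl(\Delta_0(x)
+\varepsilon\Delta_1(x,\varepsilon)\bigr),\qquad\Delta_0\ne0 .
\]
Take $x_0$ with $\Delta_0(x_0)\neq0$, and a small closed ball around it. For small
$\varepsilon\neq0$, $\Delta(x,\varepsilon u)$ has no zero on this ball. By
openness, $(x_0,\varepsilon u)$ has a preimage that tends to $(x_0,\gamma(x_0))$
as $\varepsilon\to0$. It extends over the ball to a holomorphic solution of
\begin{equation}\label{eq:level}
F(x,\gamma_\varepsilon(x))=\varepsilon u ,
\end{equation}
along which $\partial F/\partial y$ is invertible. For each small $\delta>0$,
$|F|$ is bounded away from zero on the compact set $|y-\gamma(x)|=\delta$. The
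graph of $\gamma_\varepsilon$ cannot cross this set once $\varepsilon$ is small.
So $\gamma_\varepsilon\to\gamma$ uniformly, and the derivatives at $x_0$ converge
too.

Let $\iota_\varepsilon(x)=(x,\gamma_\varepsilon(x))$. Take the spaces $\mathcal B$
and $\mathcal T$ of lemma \ref{lem:third} at $\iota_\varepsilon(x_0)$, and pull
them back by $D\iota_\varepsilon$. Differentiating \eqref{eq:level} twice shows
that the components of $D^2\gamma_\varepsilon$ are in $\mathcal B$.
Differentiating once more shows that those of $D^3\gamma_\varepsilon$ are in
$\mathcal T$. By the chain rule,
\[
D^3\varphi(D\iota_\varepsilon,D\iota_\varepsilon,D\iota_\varepsilon)
-D^3(\varphi\circ\iota_\varepsilon)\ \in\ \mathcal T ,
\]
so this form has rank at most $6\sigma$. Its second term tends to zero, because
$\varphi$ vanishes on $X$. Its first term tends to the restriction of
$D^3\varphi$ to the tangent space.
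\end{proof}

\begin{thm}\label{thm:lv}
There is an absolute constant $c''>0$ with the following property. Let $B$ have
$\rho\ge528$. Suppose that, on every complex matrix $A$, a randomized algorithm
always returns either $\tr A^3$ or \texttt{FAIL}. If its cost is less than
$c''\,\br(\rho,\rho,\rho)$, then it fails with probability one on almost every
matrix similar to $B$.
\end{thm}
\begin{proof}
It is enough to consider one tree, of cost $s$. Suppose that the generic path of
$C_B$ returns a fraction $G_1/G_2$. With a new variable $z$, the polynomials $F_i$
of \eqref{eq:path} and $zG_2-G_1$ take $\sigma=3s+1$ multiplications. They vanish
on $\hat C=C_B\times\{\tr B^3\}$. Let $X$ be an irreducible component of their
zero set that contains $\hat C$. No $H_j$ vanishes on all of $X$. So for almost
every $(A,z)\in X$, the matrix $A$ follows the path and $z$ is the returned value.
Hence $\varphi=\tr A^3-z$ vanishes on $X$, and lemma \ref{lem:perturb} applies.

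By a theorem of Whitney \cite{Whi}, at a general point of a subvariety $\hat C$ of
$X$, every limit of tangent spaces at smooth points of $X$ contains the tangent
space of $\hat C$. For $h=\tr A^3$, the restriction of $D^3h$ to
$\{[u,A]:u\in\C^{n\times n}\}$ thus has border rank at most $6\sigma$ for some
$A\in C_B$. By conjugation this holds for every $A\in C_B$.

We now use section \ref{sec:grad} with $p=m=\lfloor\rho/8\rfloor$. As
$\sum\lfloor d_i/2\rfloor\ge\rho/2\ge2p$, there are vectors $v_1,\dots,v_{2p}$
which, together with their images under $B$, are independent. Complete these $4p$
vectors into a basis. For $i\le p$, put $v_i$ in the first block and $Bv_i$ in the
fourth. For $i>p$, put both in the third. The matrix $A$ of $B$ in this basis has
$A_{41}=I$, and $NA_{33}P=I$ for an admissible pair.

The gradient of $h$ is $3A^2$. If $6\sigma<R_{p,p}$, lemma \ref{lem:grad} gives
$a,b$ such that the block $(3,3)$ of $3A^2-aI-bA$ has rank at most $2p-2$. The
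whole matrix has only $3p$ more rows and $3p$ more columns, so its rank is less
than $8p\le\rho$. This is impossible. Hence $18s+6\ge R_{p,p}$. As
$R_{p,p}\ge12$ and $\rho=\GO(p)$, the theorem follows.
\end{proof}

The same conclusion holds for a check that never accepts a matrix with
$\chi_A\ne\chi_B$: let it return $\tr B^3$ when it accepts. Up to $\GO(1)$
operations, it also holds for an algorithm that returns $\chi_A$ or \texttt{FAIL}.
Constants are free, so a correct guess of the minimal polynomial, or of $\chi_B$
itself, does not lower the bound.

For example, let $B$ be diagonal with three eigenvalues of multiplicity $n/3$. On
$C_B$, three Krylov iterates of a random vector give the minimal polynomial with
high probability, and lemma \ref{lem:easy} gives the characteristic polynomial.
This Monte-Carlo computation takes $\GO(n^2)$ operations. Since $\rho=n/3$, any
Las Vegas version of it takes $\Omega(n^\omega)$.

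\section{Conclusion}

In the algebraic model, the trace test of \texttt{CIA} can be extended by exactly
one coefficient. Any test that separates generic matrices further costs as much as
a matrix product, and so has the exponent of a new computation. A given minimal
polynomial does not change this exponent in the worst case. A small one can make a
Monte-Carlo algorithm quadratic, but when $\rho=\Theta(n)$ it does not lower the
exponent of a Las Vegas algorithm.

Two questions are left open. For a constant $d\ge4$, theorem \ref{thm:mult} gives
only a quadratic bound, and we do not know whether a Monte-Carlo algorithm can
find the multiplicities with an exponent below $\omega$. Secondly, our proofs use
characteristic zero, and they give no bound over a fixed finite field.

\appendix
\section{On reaching a similarity class}\label{app}

\subsection{Principle of the construction}

The action of $A$ on $V$ and $W$ is described by Krylov chains. The pencil
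$xI-A:V\to V+AV$ is injective for every $x\in\C$, and so is its leading
coefficient. Its Kronecker form \cite[Chapter XII]{Gan} therefore has only blocks
of size $\kappa\times(\kappa-1)$. Moreover $\kappa\ge2$, as $V$ and $AV$ span the
target. In other words, $V+AV$ has a basis made of \emph{right chains}
\[
v_i,\ Av_i,\ \dots,\ A^{\kappa_i-1}v_i ,
\]
and removing the last vector of each chain leaves a basis of $V$. There are at
most $t$ chains, and $\sum_i(\kappa_i-2)$ is the excess of $V$. In the same way,
$W+WA$ has a basis made of \emph{left chains} $w_jA^b$, $0\le b<\kappa_j$.

We will build chains of the same lengths for $B$, with the same products between
left and right vectors. The next lemma, a linear form of Witt's extension theorem,
then provides the change of basis.

\begin{lem}\label{lem:witt}
Let $P,P'$ be matrices of the same size with $n$ rows and independent columns. Let
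$N,N'$ be matrices of the same size with $n$ columns and independent rows. If
$NP=N'P'$, then $gP'=P$ and $Ng=N'$ for some $g\in GL_n$.
\end{lem}
\begin{proof}
The rule $gP'=P$ defines $g$ on $\im P'$. It maps $\im P'\cap\ker N'$ onto
$\im P\cap\ker N$. Extend this restriction to an isomorphism $\ker N'\to\ker N$.
We obtain an isomorphism from $\im P'+\ker N'$ to $\im P+\ker N$ that satisfies
$Ng=N'$. These two spaces are the preimages of $\im(NP)$ under $N'$ and $N$. For
each vector in a basis of a complement of $\im(NP)$, send one of its preimages
under $N'$ to one of its preimages under $N$.
\end{proof}

\subsection{Proof of lemma \ref{lem:complete}}

\begin{proof}
We index right chains by $i$, left chains by $j$, and chains of either kind by
$\alpha$. Order all the chains by decreasing length, right chains first in case of
a tie, and write $\prec$ for the resulting total order. Thus $i\prec j$ means
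$\kappa_i\ge\kappa_j$, and $j\prec i$ means $\kappa_j>\kappa_i$. A chain is
\emph{long} if its length is at least three.

\medskip\noindent\emph{Segments.}
Take a basis in which $B$ is in Frobenius form. To each chain $\alpha$ we assign a
\emph{segment} of $4\kappa_\alpha-5$ consecutive basis vectors of one companion
block,
\[
z_{\alpha,u}=B^uz_{\alpha,0},\qquad0\le u\le4\kappa_\alpha-6 ,
\]
different segments being disjoint. The long chains are placed at the beginning of
the block of order $d$, in the order $\prec$. They use at most $14e$ vectors,
since $4\kappa-5\le7(\kappa-2)$ for $\kappa\ge3$. The last $4e$ vectors of this
block are left unused. The other chains need three vectors each. After setting
$18e$ vectors aside, the number of available triples is
\[
\sum_l\lfloor d_l/3\rfloor-6e\ \ge\ \rho/3-6e\ \ge\ 2t ,
\]
which is enough.

Let $z^*_{\alpha,u}$ denote the rows of the dual basis. Put
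$c_{ij\tau}=w_jA^\tau v_i$, and define
\begin{align*}
x_i&=z_{i,0}+\sum_{j\prec i}\ \sum_{\tau=0}^{\kappa_i+\kappa_j-2}
c_{ij\tau}\,z_{j,\,2\kappa_j-3-\tau},\\
y_j&=z^*_{j,\,2\kappa_j-3}+\sum_{i\prec j}\ \sum_{\tau=0}^{\kappa_i+\kappa_j-2}
c_{ij\tau}\,z^*_{i,\tau}.
\end{align*}
The indices are in range, since $\tau\le2\kappa_j-3$ in the first sum and
$\tau\le2\kappa_i-2\le4\kappa_i-6$ in the second. The products between two chains
are thus stored in the segment of the earlier one.

\medskip\noindent\emph{Products.}
We claim that
\begin{equation}\label{eq:moments}
y_jB^\tau x_i=c_{ij\tau}\qquad(0\le\tau\le\kappa_i+\kappa_j-2).
\end{equation}
Consider the part of $x_i$ that lies in the segment of $\alpha$. Here $\alpha=i$,
or $\alpha$ is a left chain with $\alpha\prec i$.

Suppose first that $\alpha\preceq j$, so that $\kappa_j\le\kappa_\alpha$. Then
$B^\tau$ shifts this part inside its segment. Indeed, the last index reached is at
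most $2\kappa_i-2$ if $\alpha=i$, and at most $2(2\kappa_\alpha-3)$ otherwise. The
product with $y_j$ is $c_{ij\tau}$ if $\alpha$ is $i$ or $j$, and zero if not.
Exactly one of the cases $\alpha=i$ and $\alpha=j$ occurs, according to whether
$i\prec j$ or $j\prec i$.

Suppose now that $j\prec\alpha$. Then $j\prec i$, so $j$ is long. Hence $e\ge1$
and $\tau\le2\kappa_j-3\le2e+1\le4e$. The row $y_j$ is supported in the first
block, no further than the segment of $j$. The part under consideration is in
another block, or further on in the first block. In the latter case the $4e$
unused vectors ensure that $B^\tau$ only shifts it forward. In both cases its
contribution is zero. This proves \eqref{eq:moments}.

\medskip\noindent\emph{Independence.}
For $a<\kappa_i$, the matrix $B^a$ shifts each part of $x_i$ inside its segment.
So the projection of $B^ax_i$ on the segments of the right chains is $z_{i,a}$.
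The columns $B^ax_i$ are therefore independent.

Next, take left chains $j'\preceq j$, with $b<\kappa_j$ and $b'<\kappa_{j'}$. The
vector $B^bz_{j',\,2\kappa_{j'}-3-b'}$ stays in its segment, because
$3\kappa_{j'}-4\le4\kappa_{j'}-6$. Its product with $y_j$ is $1$ if
$(j,b)=(j',b')$, and $0$ otherwise. Evaluated on the vectors
$z_{j',\,2\kappa_{j'}-3-b'}$, the rows $y_jB^b$ thus give a unit triangular
matrix. They are independent too.

\medskip\noindent\emph{Change of basis.}
Let $P$ and $P'$ have the columns $A^av_i$ and $B^ax_i$, for $a<\kappa_i$. Let $N$
and $N'$ have the rows $w_jA^b$ and $y_jB^b$, for $b<\kappa_j$. By
\eqref{eq:moments}, $NP=N'P'$. Take $g$ from lemma \ref{lem:witt}, and put
$A'=gBg^{-1}$. For $a\le\kappa_i-2$ and $b\le\kappa_j-2$,
\[
A'A^av_i=gB^{a+1}x_i=A^{a+1}v_i,\qquad
w_jA^bA'=y_jB^{b+1}g^{-1}=w_jA^{b+1}.
\]
So $A'$ agrees with $A$ on a basis of $V$ and on a basis of $W$.
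\end{proof}

\end{document}
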